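\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\B{\mathcal B}
\def\S{\mathcal S}
\def\I{\mathcal I}
\def\Q{\mathcal Q}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{\bf Outer and inner approximation in polynomially many rounds of
oracle calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benson's outer approximation algorithm and its dual, inner approximation,
solve a linear problem with $p$ objectives by a sequence of scalar
optimizations, or oracle calls. Csirmaz showed that if the oracle returns
facets or vertices, then $v+f$ calls suffice, where $v$ and $f$ count the
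vertices and facets of the solution. Each call waits for the previous one,
and $v+f$ can be exponential in the input length. We show that for rational
data polynomially many rounds of simultaneous calls are enough.

First, suppose that all facets (dually, all vertices) of the approximation
are asked at once, and that the answers are deepest up to a constant factor.
Then any convex body is approximated with relative error $\eps$ in
$O(p\log(R/\eps))$ rounds, where $R$ measures the initial error. If the
answers are also vertices (facets), and the vertices and facets of the target
and of the initial polytope have $L$-bit coefficients, then the target is
found exactly in $O(pL)$ rounds. For small $\eps$ and large $L$ these bounds
are tight for this algorithm. Second, a randomized algorithm which is given
$L$ makes in expectation at most $(1+\eta)(v+f)$ calls in
$(pL)^{O(1)}/\eta^2$ rounds, with any oracle which returns facets or vertices
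and answers simultaneous calls separately. Already for polygons, every
algorithm with $(v+f)^{O(1)}$ calls needs $\Omega(L/\log L)$ rounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

We use the notation of \cite{csirmaz} where possible. The inner product of
$x$ and $y$ is written as $xy$. The coordinate vectors are $e_1,e_2,\dots$,
the all-one vector is $\one$, and $t_+=\max(t,0)$. The dimension $p$ is at
least two and is not treated as a constant unless we say so. Constants hidden
by $O$ and $\Omega$ are absolute. Background on polytopes can be found in
\cite{ziegler}, and on encoding lengths in \cite{gls}.

\subsection{The problem}

A multiobjective linear problem (MOLP) asks to minimize $p$ linear objectives
over a polyhedron. Let $\Q\subseteq\R^p$ be the set of attainable objective
vectors, and put $\Q^+=\Q+\R^p_{\ge}$. We assume that $\Q$ is not empty and
that each objective is bounded from below. The task is to list the vertices
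and facets of $\Q^+$. Their number can be exponential in the input length even
for $p=2$ \cite{ruhe}.

Algorithms working in the objective space access $\Q^+$ through scalar linear
programs, which are modeled as calls to an oracle. A \emph{round} is a batch
of calls, all of which are chosen before any of them is answered. The calls
of a round can go to different processors. We ask how many rounds are needed,
and whether saving rounds must be paid for by additional calls.

\subsection{Polarity and size}

Let $X\subset\R^p$ be compact and convex with the origin in its interior. Its
\emph{polar} is $X^\circ=\{x: xy\le1 \text{ for all } y\in X\}$. If $X$ is a
polytope with facets $x_jy\le1$, then $X^\circ$ is the polytope with vertices
$x_j$.

A polytope has \emph{size} $L$ if each vertex can be written as $z/d$ and each
facet as $ay\le d$, where $d$ and the coordinates of $z$ and $a$ are integers
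of absolute value at most $2^L$. We always take $L$ to be an integer with
$2^L\ge p$. Such a polytope has $2^{O(pL)}$ vertices and facets, and its polar
also has size $L$.

\subsection{Assumptions}

Until Section \ref{sec:molp} the target is a bounded set $\B$. That section
reduces MOLP to this case.

\begin{assumption}\rm
The target $\B\subset\R^p$ is compact and convex. An initial polytope $\S_0$
is given such that either $\S_0\subseteq\B$ (the \emph{inner case}) or
$\B\subseteq\S_0$ (the \emph{outer case}). The origin is an interior point of
the smaller of the two sets.
\end{assumption}

\noindent
When $\B$ is a polytope, $v$ and $f$ are the numbers of its vertices and
facets.

\subsection{Earlier work}

Benson's algorithm \cite{benson} keeps an outer approximation, asks one of its
vertices, and either confirms that vertex or cuts it off. The dual algorithms
\cite{els,bm,csirmaz} keep an inner approximation and ask one of its facets.
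Csirmaz \cite{csirmaz} stated both as skeletal algorithms over an oracle, and
proved that they make at most $v+f$ calls when the oracle returns facets or
vertices, respectively. For fixed $p$ such algorithms take output-polynomial
time \cite{bm,bpst}. In \cite{csirmaz} the update of the approximation is
parallelized, but the oracle calls follow one another.

In the plane the inner algorithm is the dichotomic, or Chord, algorithm. Its
recursion depth is logarithmic in the accuracy, as the area of the undecided
triangles drops by a factor of four on each level; see \cite{ddy}. For convex
problems with any number of objectives, Alshahrani \cite{alshahrani} studies
outer approximation with parallel calls and a batch of cuts in each iteration.
The error bound proved there after $t$ iterations is $O(t^{-2/(p-1)})$, the
same as for one cut per iteration.

Polylogarithmic depth is known for two related processes in fixed dimension:
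Delaunay refinement \cite{stu}, and inserting explicitly given points into a
convex hull in random order \cite{bgss}. We know of no earlier bound on the
rounds of outer or inner approximation which is polynomial both in $p$ and in
the number of digits.

\subsection{Our contribution}

Section \ref{sec:full} treats the simplest parallel algorithm, which asks every
facet, or every vertex, of the current approximation in each round. The
oracle's answers are required to be deepest up to a constant factor. Theorem
\ref{thm:approx} shows that the error then decays exponentially, at a cost of
$O(p)$ rounds per digit, for every convex target. If the answers are also
vertices or facets, and $\B$ and $\S_0$ have size $L$, then the algorithm stops
after $O(pL)$ rounds (Theorem \ref{thm:exact}). A family of stacked polytopes
shows that this analysis is tight (Theorem \ref{thm:tight}).

That algorithm may receive the same answer many times in a round. Section
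\ref{sec:sample} removes almost all of this waste. For polytopes of known size
$L$, Theorem \ref{thm:main} gives a randomized algorithm which makes in
expectation at most $(1+\eta)(v+f)$ calls in $(pL)^{O(1)}/\eta^2$ rounds. It
works with any oracle which returns facets or vertices, deep or not, as long
as simultaneous calls are answered separately. Thus the call count of
\cite{csirmaz} is kept up to a factor $1+\eta$, while the number of rounds
drops from possibly exponential to polynomial. The degree of this polynomial
is large, and we make no practical claim for the second algorithm.

Section \ref{sec:lower} proves that a nearly linear dependence on $L$ is
unavoidable with polynomially many calls. Section \ref{sec:molp} applies both
algorithms to MOLP, and Section \ref{sec:remarks} discusses their limitations.

\section{Deep and strong oracles}\label{sec:oracles}

Halfspaces with the origin in their interior are written as $xy\le1$, where
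$y$ is the variable. Let $0<\alpha\le1$.

\begin{definition}\rm
A \emph{plane oracle} for $\B$ receives a halfspace $xy\le1$. It answers
``inside'' if the halfspace contains $\B$, and otherwise returns a point
$z\in\B$ with $xz>1$. The oracle is \emph{strong} if $z$ is always a vertex of
the polytope $\B$. It is \emph{$\alpha$-deep} if always
\begin{equation}\label{eq:deep}
   xz-1\ge\alpha\max\nolimits_{y\in\B}\,(xy-1).
\end{equation}
\end{definition}

\begin{definition}\rm
A \emph{point oracle} for $\B$ receives a point $x$. It answers ``inside'' if
$x\in\B$, and otherwise returns a halfspace $zy\le1$ which contains $\B$ but
not $x$. The oracle is \emph{strong} if the halfspace is always a facet of the
polytope $\B$. It is \emph{$\alpha$-deep} if (\ref{eq:deep}) always holds with
$\B^\circ$ in place of $\B$.
\end{definition}

A point oracle for $\B$ is the same thing as a plane oracle for $\B^\circ$,
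and both adjectives keep their meaning. Polarity also exchanges the inner and
outer cases, so it suffices to prove each theorem in one of them.

The strong oracles are those of \cite{csirmaz}. The two weak oracles of that
paper are exactly the $1$-deep ones. For the plane oracle this is the
definition. The weak point oracle, with the origin as its fixed interior
point, returns a halfspace supporting $\B$ at a boundary point $x/\lambda$,
$\lambda>1$. This means $xz=\lambda$, which is the largest value possible for
$z\in\B^\circ$. In particular the weak oracles are polar to each other, a point
left open in \cite{csirmaz}.

For another example, let $\B$ lie between the balls of radii $r$ and $r'$
around the origin, and let $x$ have distance $\delta>0$ from $\B$. Every
$z\in\B^\circ$ has $xz-1\le\delta/r$. The halfspace which touches $\B$ at the
point nearest to $x$, with normal pointing to $x$, has $xz-1\ge\delta/r'$. So
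the nearest point oracle is $(r/r')$-deep.

We assume that simultaneous calls are answered separately. That is, within a
round the answer is a function of the query. This function may depend on all
earlier rounds in any way.

\section{Asking everything at once}\label{sec:full}

\subsection{The algorithm and its convergence}

\begin{algorithm}[Full rounds]\label{alg:full}\rm
Start from $\S_0$, and suppose that $\S_t$ has been computed.

In the inner case, pass all facets of $\S_t$ to the plane oracle in one round.
Let $\S_{t+1}$ be the convex hull of $\S_t$ and the returned points.

In the outer case, pass all vertices of $\S_t$ to the point oracle in one
round. Let $\S_{t+1}$ be the intersection of $\S_t$ and the returned
halfspaces.

Stop when all answers are ``inside.'' Then $\S_t=\B$, and we regard all later
approximations as equal to $\B$.
\qed
\end{algorithm}

\begin{theorem}\label{thm:approx}
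Suppose the oracle is $\alpha$-deep, $0<\eps\le1$, and
$$
     t\ge 3000\,\alpha^{-2}\,p\,\ln(3R/\eps).
$$
In the inner case, if $\pm\B\subseteq R\S_0$, then $\B\subseteq(1+\eps)\S_t$.
In the outer case, if $\pm\S_0\subseteq R\B$, then $\S_t\subseteq(1+\eps)\B$.
\end{theorem}

We work in the inner case. Instead of the error itself we follow a weighted
volume of the caps which the facets cut from $\B$. For $x\in\R^p$ and a
polytope $\S$ with the origin in its interior, put
$$
  \psi(x)=\frac1{\vol\B}\int_\B(xy-1)_+^p\,dy,\qquad
  \Psi(\S)=\max_{x\in\S^\circ}\psi(x).
$$
This choice was suggested by the universal barrier of Nesterov and Nemirovskii
\cite{nn}, but no result on barriers is used.

Let $\S\subseteq\S'\subseteq\B$ be such polytopes. Call $\S'$ an
\emph{$\alpha$-step} from $\S$ if, for each facet $xy\le1$ of $\S$ which is
not valid for $\B$, some $z\in\S'$ satisfies (\ref{eq:deep}).

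\begin{proposition}\label{prop:step}
If $\S'$ is an $\alpha$-step from $\S$, then
$\Psi(\S')\le e^{-\alpha^2/1500}\,\Psi(\S)$.
\end{proposition}

\begin{proof}
Take $x$ in the polar of $\S'$ with $\psi(x)>0$; if there is none, we are
done. As $x\in\S^\circ$, it is a convex combination $\sum_j\lambda_jx_j$, where
$x_jy\le1$ are the facets of $\S$. Convexity gives
$\psi(x)\le\sum_j\lambda_j\psi(x_j)$. We show that a constant factor is gained
in this inequality.

Put $a(y)=xy-1$ and $b_j(y)=x_jy-1$. Let $D=\{y\in\B:a(y)>0\}$, and let $\mu$
be the probability measure on $D$ with density proportional to $a^p$. On $D$
define $r_j=(b_j-a)/a$. These functions are $\mu$-integrable, and
$\sum_j\lambda_jr_j=0$. The function
$$
     \varphi(r)=(1+r)_+^p-1-pr
$$
is convex, with minimum $\varphi(0)=0$. Restricting the integral for
$\psi(x_j)$ to $D$ gives $\psi(x_j)/\psi(x)\ge\int(1+r_j)_+^p\,d\mu$. Taking
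the convex combination, the linear terms cancel:
\begin{equation}\label{eq:jensen}
  \frac{\Psi(\S)}{\psi(x)}\ge1+\sum\nolimits_j\lambda_j\int\varphi(r_j)\,d\mu .
\end{equation}

Fix $j$ and put $w=b_j-a$. Let $A>0$ be the maximum of $a$ on $\B$, attained
at $y_1$. We claim that some $y_0\in\B$ satisfies
\begin{equation}\label{eq:witness}
      a(y_0)\ge0,\qquad |w(y_0)|\ge\alpha A/2 .
\end{equation}
If $b_j(y_1)\le A/2$, take $y_0=y_1$. Otherwise the $j$-th facet is not valid
for $\B$, and some $z\in\S'$ has $b_j(z)\ge\alpha A/2$. Then
$b_j\ge\alpha A/2$ on the whole segment from $y_1$ to $z$. Since $z\in\S'$, we
have $a(z)\le0$, so $a$ has a zero on this segment. That zero satisfies
(\ref{eq:witness}).

Next we spread (\ref{eq:witness}) to a set of constant measure. Put
$\theta=1/(2p)$ and $\rho=\alpha/(8p)$, and let
$$
   E=\{y\in D:|w(y)|<\rho A\}.
$$
The map $T(y)=(1-\theta)y+\theta y_0$ sends $D$ into itself, has Jacobian
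$(1-\theta)^p$, and satisfies $a(Ty)\ge(1-\theta)a(y)$. Therefore
$$
   \mu(TE)\ge(1-\theta)^{2p}\mu(E)\ge\mu(E)/4 .
$$
For $y\in E$ we have $|w(Ty)|\ge\theta\alpha A/2-\rho A=\rho A$. Thus $TE$ and
$E$ are disjoint, and $\mu(E)\le4/5$.

On $D\setminus E$ we have $|r_j|\ge\rho$, so $\varphi(r_j)$ is at least the
smaller of $\varphi(\rho)$ and $\varphi(-\rho)$. By Taylor's formula both are
at least
$$
  \binom p2\rho^2(1-\rho)^{p-2}\ge
  \frac{p^2}4\cdot\frac{\alpha^2}{64p^2}\cdot\frac78=\frac{7\alpha^2}{2048}.
$$
Hence the right side of (\ref{eq:jensen}) is at least
$1+7\alpha^2/10240\ge e^{\alpha^2/1500}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
For $x\in\S_0^\circ$ and $y\in\B$ we have $|xy|\le R$. So $\Psi(\S_0)\le R^p$,
and Proposition \ref{prop:step} gives
$$
   \Psi(\S_t)\le R^p\,(\eps/(3R))^{2p}=(\eps^2/(9R))^p .
$$
Suppose that $\B$ is not contained in $(1+\eps)\S_t$. Then $xy_1>1+\eps$ for
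some $x\in\S_t^\circ$ and $y_1\in\B$. Shrink $\B$ towards $y_1$ with ratio
$\eps/(4R)$. On the resulting subset of $\B$ we have $xy-1\ge\eps/2$. Thus
$\psi(x)\ge(\eps^2/(8R))^p$, a contradiction.
\end{proof}

\subsection{Exact termination}

\begin{theorem}\label{thm:exact}
Let $\B$ and $\S_0$ be polytopes of size $L$. If the oracle is strong and
$\alpha$-deep, then Algorithm \ref{alg:full} stops after $O(pL/\alpha^2)$
rounds.
\end{theorem}

\begin{proof}
Consider the inner case. A facet $ay\le d$ of $\S_0$ has $d\ge1$, and
$|ay|\le p4^L$ on $\B$. So Theorem \ref{thm:approx} applies with $R=2^{3L}$ and
$\eps=2^{-3L}$, and $\B\subseteq(1+\eps)\S_t$ for some $t=O(pL/\alpha^2)$.

Suppose a vertex $u$ of $\B$ is missing from $\S_t$. Let $h$ be the sum of the
functions $d-ay$ over $p$ facets of $\B$ which meet only in $u$. Then $h$ has
integer coefficients, $h(u)=0$, and $h$ is positive elsewhere on $\B$. Each
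vertex of $\S_t$ is a vertex of $\S_0$ or of $\B$, so its denominator is at
most $2^L$. Consequently $h\ge2^{-L}$ on $\S_t$. But $u/(1+\eps)\in\S_t$, and
the value of $h$ at this point is less than
$\eps h(0)\le\eps p2^L\le2^{-L}$. Thus $\S_t=\B$, and the next round is the
last one.
\end{proof}

These proofs apply to every sequence of $\alpha$-steps, provided, for Theorem
\ref{thm:exact}, that only vertices of $\B$ are added. This is how they will be
used in Section \ref{sec:sample}.

\subsection{The bounds are attained}

\begin{theorem}\label{thm:tight}
For all $k\ge p\ge2$ there are polytopes $\S_0\subset\B$ of size $O(k)$ on which
Algorithm \ref{alg:full}, with any $1$-deep oracle, takes more than $p(k-1)$
rounds. They satisfy $\pm\B\subseteq R\S_0$ with $R$ depending on $p$ only. For
$t<p(k-1)$, the inclusion $\B\subseteq(1+\eps)\S_t$ implies
$\eps\ge16^{-t/p}/110$.
\end{theorem}

\begin{proof}
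For $t=lp+i$ with $0\le i<p$, put $s_t=4^{-l}(1-3i/(4p))$. This sequence is
decreasing and convex, $s_{t+p}=s_t/4$, and $s_t\ge4^{-t/p}$. In $\R^{p-1}$ let
$u_0=-\one$ and $u_i=e_i$ for $0<i<p$. Define
$$
   z_t=(s_t\,u_{t\bmod p},\ s_t^2)\in\R^p,\qquad
   \B=\conv\{z_0,\dots,z_{pk}\}.
$$
The points lie in cyclic order on the $p$ curves $(su_i,s^2)$, $s>0$. As the
only linear dependence among the $u_i$ is $\sum u_i=0$, any $p$ quadratics
$s^2+a_is+\gamma$ with $\sum a_i=0$ are the restrictions of one affine function
to these curves. Put
$$
  W_t=\conv\{z_t,\dots,z_{t+p-1}\},\quad
  \Delta_t=\conv(W_t\cup\{z_{t+p}\}),
$$
and let $\S_0=\Delta_0$. At the end the origin is moved to the average $o$ of
the vertices of $\Delta_0$.

\emph{The point farthest beyond $W_t$ is $z_{t+p}$.} Write $\sigma_j=s_{t+j}$
for $0\le j<p$, and $\gamma=\sum\sigma_j/\sum\sigma_j^{-1}$. There is an affine
function $b_t$ which on the curve of $z_{t+j}$ equals
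$$
     (\sigma_j-s)(s+\gamma/\sigma_j),
$$
since the linear coefficients add up to zero. It vanishes on $W_t$, is negative
at earlier points, and is positive at later ones. The $p$ points defining $W_t$
are affinely independent, so $\Delta_t$ is a simplex.

The number $\gamma$ is the product of the arithmetic and harmonic means of the
$\sigma_j$. Convexity gives $\sigma_j\le\sigma_0(1-3j/(4p))$, so both means are
at most $\frac{13}{16}\sigma_0$, and $\gamma<\frac{11}{16}\sigma_0^2$. For
$l\ge1$ and $\theta=4^{-l}$,
$$
    b_t(z_{t+j+lp})=(1-\theta)(\gamma+\theta\sigma_j^2).
$$
For fixed $l$ this is largest at $j=0$ only. For $j=0$ and $l\ge2$, it is less
than the value at $l=1$ by
$(\frac14-\theta)\big((\frac34-\theta)\sigma_0^2-\gamma\big)>0$. So $z_{t+p}$ is
the unique maximizer of $b_t$.

\emph{The facets of $\Delta_t$ other than $W_t$ and $W_{t+1}$ are valid for
$\B$.} Such a facet omits $z_{t+i}$ for some $0<i<p$. Put $\gamma'=s_ts_{t+p}$.
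Take the affine function which equals $(s-\sigma_j)(s-\gamma'/\sigma_j)$ on the
curve of $z_{t+j}$ for all $j\ne i$. It vanishes on the facet. Both roots lie
in $[s_{t+p},s_t]$, so no point of our sequence on that curve lies strictly
between them. On the remaining curve all three coefficients are positive. Thus
the function is non-negative on $\B$.

It follows by induction that for $t<p(k-1)$ we have
$\S_t=\conv\{z_0,\dots,z_{t+p}\}$, and that $W_{t+1}$ is the only facet of
$\S_t$ not valid for $\B$. Indeed, the next round adds the single point
$z_{t+p+1}$, which is beyond $W_{t+1}$ only. So each new facet hyperplane comes
from $\Delta_{t+1}$, and all of them except that of $W_{t+2}$ are valid.

If $\B$ lies in the $(1+\eps)$-dilate of $\S_t$ about $o$, then
$b_{t+1}(z_{t+p+1})\le\eps|b_{t+1}(o)|$. The left side is at least
$\frac3{16}s_{t+1}^2\ge\frac3{64}16^{-t/p}$, while $|b_{t+1}|\le5$ on $\B$. This
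gives the bound on $\eps$. The claim on $R$ holds because $\S_0$ does not
depend on $k$ and all $z_t$ lie in $[-1,1]^p$.

Finally, the numbers $s_t$ have common denominator $4^{k+1}p$, and the numbers
$1/s_t$ have common denominator $\operatorname{lcm}(1,\dots,4p)=2^{O(p)}$. The
formulas above show that both polytopes have size $O(k+p)=O(k)$, also after the
translation by $o$.
\end{proof}

\section{Keeping the number of calls}\label{sec:sample}

In this section $\B\subseteq\S_0$ are polytopes of size $L$, and the oracle is
an arbitrary strong point oracle. Although this is the outer case, we run the
\emph{inner} version of Algorithm \ref{alg:full} in the background. Each of its
steps needs the maximizers of many linear objectives over $\B$. These are
found together, by asking points which nearly always reveal a new facet or a
new vertex.

\subsection{Objectives and their lists}

Throughout, $\S$ is the intersection of $\S_0$ and the facets returned so far.
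As in \cite{csirmaz}, a vertex of $\S$ can be marked \emph{final} after the
oracle has reported it inside. It is then a vertex of $\B$. Let $n\le v+f$ be
the current number of returned facets plus final vertices.

The inner approximation $\I$ is the convex hull of some final vertices and of
the simplex
$$
    \I_0=4^{-L}\conv\{e_1,\dots,e_p,-\one\}.
$$
This simplex has size $3L$, has the origin in its interior, and lies in $\B$.

To avoid ties, the facet normals of $\I$ are perturbed lexicographically. Let
$Z$ be the set of vertices of all polytopes which can occur as $\S$, including
$\B$. By Cramer's rule each point of $Z$ has denominator at most
$\Delta=p!\,2^{pL}$. Put $\Lambda=2^{L+3}\Delta^2$. A facet of $\I$ has an
integer outer normal $a$ with entries $2^{O(pL)}$; its \emph{objective} is
$$
     c=\Lambda^pa+(\Lambda^{p-1},\dots,\Lambda,1).
$$
For $z,z'\in Z$ the numbers $a(z-z')$ and $z_i-z'_i$ are zero or at least
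$\Delta^{-2}$ in absolute value, and $|z_i-z'_i|\le2^{L+1}$. Hence $c$ orders
$Z$ lexicographically by $(az,z_1,\dots,z_p)$. In particular $c$ has a unique
maximizer on $\S$, and that point also maximizes $a$. The objective is
\emph{closed} if this maximizer is final, and \emph{open} otherwise. A closed
objective stays closed, and its maximizer on $\S$ is a maximizer on $\B$.

A \emph{center} of a convex body is a point such that every closed halfspace
containing it contains at least a third of the body's volume. Centers are
interior points. By Gr\"unbaum's theorem \cite{grunbaum} the centroid has this
property even with $1/e$ in place of $1/3$. Cutting at such points is the idea
of the center of gravity method \cite{levin,newman}. Here we cut at centers of
growing caps, starting from the top, as these are outside $\B$ until the cap
reaches $\B$.

Put $h_j=\Delta^{-2}(1+1/p)^{j-1}$. Fix $m=O(p^3L)$ such that $h_m$ is at least
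$\max_{\S_0}c-\min_{\S_0}c$ for every possible objective. Let $z_0$ be the
maximizer of $c$ on $\S$, and let
$$
      \S(h)=\{y\in\S: cy\ge cz_0-h\}.
$$
To \emph{build the list} of $c$ means to discard its previous list, if any, and
to store $z_0,z_1,\dots,z_m$, where $z_j$ is a center of $\S(h_j)$. As $\S$
shrinks, entries outside $\S$ are deleted. The first remaining entry is the
\emph{head}. A list is \emph{spent} if it is empty, or if its head is one of
$z_1,\dots,z_m$ and lies in $\B$. The algorithm usually does not know which
lists are spent.

\begin{proposition}\label{prop:spent}
At most $m'=1+9(m+3pL)$ of the successive lists of an objective become spent.
\end{proposition}

\begin{proof}
Let $c^*=\max_\B c$ and $\Gamma(\S)=\vol\{y\in\S:cy\ge c^*\}$. Consider a list
which is built from $\S$ and is spent when the approximation is $\S'$. The
entry $z_0$ has been deleted, so it is not the maximizer on $\B$. Hence
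$g=cz_0-c^*\ge\Delta^{-2}$, and $h_j\le g<h_{j+1}$ for some $j<m$.

For $1\le i\le j$ the point $z_i$ is interior to $\S(h_i)$, so $cz_i>c^*$ and
$z_i\notin\B$. As the list is spent, $z_j$ has been cut off. Therefore $\S'$
misses at least a third of the volume of $\S(h_j)\subseteq\S(g)$. Shrinking
towards $z_0$ shows that
$$
   \vol\S(h_j)\ge(h_j/g)^p\vol\S(g)\ge\Gamma(\S)/e .
$$
Consequently $\Gamma(\S')\le\frac89\Gamma(\S)$.

Since $\S(h_m)=\S$, the same shrinking gives
$\Gamma(\S)\ge(h_1/h_m)^p\vol\S\ge e^{-m}\vol\B$. On the other hand $\Gamma$
never increases, and it starts at no more than $\vol\S_0\le2^{3pL}\vol\B$. The
claim follows from $\ln\frac98\ge\frac19$.
\end{proof}

\subsection{The algorithm}

The integer parameter $K$ will be chosen depending on $p$, $L$ and $\eta$.

\begin{algorithm}[Sampled rounds]\label{alg:sample}\rm
Ask non-final vertices of $\S$ one at a time, each time marking the vertex
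final or adding the returned facet. If all vertices become final, stop.
Otherwise, after $K$ calls, put $\I=\I_0$ and repeat the following
\emph{generation} until $\I=\S$.
\begin{itemize}
\item[(1)] Let $U$ be the set of open objectives of the facets of $\I$, and
build their lists.
\item[(2)] While $U$ is not empty, make the following round.
\begin{itemize}
\item[a)] Draw $\lfloor n/K\rfloor$ objectives from $U$, uniformly and
independently, and ask their heads.
\item[b)] Add the returned facets to $\S$. If a head of type $z_0$ is reported
inside, mark it final. If another head is reported inside, that call is
\emph{idle}.
\item[c)] Remove closed objectives from $U$, and delete list entries outside
$\S$.
\item[d)] If the first call of the round was idle, \emph{restart}: build the
lists of all objectives in $U$ anew. Otherwise build only the empty lists anew.
\end{itemize}
\item[(3)] Let $\I$ be the convex hull of $\I_0$ and all final vertices.
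\qed
\end{itemize}
\end{algorithm}

In the inner case, with a strong plane oracle, the algorithm is applied to
$\B^\circ$ and $\S_0^\circ$.

\begin{theorem}\label{thm:main}
Let $\B$ and $\S_0$ be polytopes of size $L$, let the oracle be strong, and let
$0<\eta\le1$. For a suitable $K$, computed from $p$, $L$ and $\eta$, Algorithm
\ref{alg:sample} stops with probability one, and then $\S=\B$. The expected
number of calls is at most $(1+\eta)(v+f)$, and the expected number of rounds
is $(pL)^{O(1)}/\eta^2$.
\end{theorem}

\begin{proof}
We always have $\I\subseteq\B\subseteq\S$, so the result is correct. When a
generation ends, every facet normal of $\I$ is maximized over $\B$ by a final
vertex. Thus step (3) is a $1$-step which adds vertices of $\B$ only. By the
proof of Theorem \ref{thm:exact}, $\I=\B$ after $O(pL)$ generations. After one
more, every facet of $\B$ is valid for $\S$, and the algorithm stops. So the
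number of generations is bounded by some $G=O(pL)$.

Each of the first $K$ calls increases $n$. Number the later rounds
$t=1,\dots,T$. We cut off the run after an arbitrary fixed number of rounds, so
all expectations are finite. The estimates will not depend on the cutoff, and
hold for the whole run by monotone convergence.

Call a query \emph{wasted} if it is idle, or if an earlier call of the same
round yields the same facet or final vertex. Every other call increases $n$ by
one. Indeed, heads lie in $\S$, so a returned facet is new; and the entry $z_0$
of an open objective is not final as long as it is in the list. With $U$ and
the heads taken at the start of round $t$, define
\begin{itemize}
\item $X_t$, the fraction of wasted calls in the round;
\item $q_t$, the fraction of $U$ whose list is spent;
\item $d_t$, the fraction of $U$ whose head is cut off or becomes final in the
round.
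\end{itemize}

\emph{Waste in one round.} Condition on the earlier rounds. Each call is idle
with probability $q_t$. If the $j$-th call repeats an earlier answer, then its
head is cut off or made final by one of the first $j-1$ calls. The $j$-th
objective is independent of these calls and their answers, so this has
probability at most the conditional expectation of $d_t$. (Sampling arguments
of this kind go back to Clarkson \cite{clarkson}.) Therefore
\begin{equation}\label{eq:waste}
   Y:=\E\sum X_t\le\E\sum q_t+\E\sum d_t .
\end{equation}

\emph{Summing fractions.} Order the objectives of a generation backwards by the
time they are closed, those never closed coming first. While the $i$-th one is
in $U$, we have $|U|\ge i$. So if each objective is counted in at most $k$
rounds, then the corresponding fractions of $U$ add up to at most $kH$, where
$H$ is an upper bound on $\sum1/i$. As $\I$ has at most $(v+p+1)^p$ facets, we
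can take $H=O(p^2L)$.

A restart discards all spent lists. By Proposition \ref{prop:spent}, the sum of
$q_t$ over the rounds with a restart is at most $GHm'$. Given the past, round
$t$ has a restart with probability $q_t$. So, writing $J$ for the number of
restarts,
\begin{equation}\label{eq:restart}
   \E\sum q_t^2\le GHm',\qquad \E J=\E\sum q_t .
\end{equation}
In a generation with $j$ restarts an objective has at most $1+m'+j$ lists. Each
list has $m+1$ entries, and an entry is cut off or becomes final at most once.
Hence
\begin{equation}\label{eq:heads}
   \sum d_t\le H(m+1)\big(G(m'+1)+J\big).
\end{equation}

Choose $P=(pL)^{O(1)}$, depending on $p$ and $L$ only, such that
$P\ge2GH(m+1)(m'+1)$ and $P\ge\ln(v+f)$. From
(\ref{eq:waste})--(\ref{eq:heads}) we get $Y\le P+P\,\E\sum q_t$ and
$\E\sum q_t^2\le P$. For $0<\xi\le1$ we have $q_t\le\xi+q_t^2/\xi$, and so
\begin{equation}\label{eq:Y}
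     Y\le P\xi\,\E T+2P^2/\xi .
\end{equation}

\emph{Counting rounds.} As $n\ge K$, a round makes at least $n/(2K)$ calls. It
therefore increases $\ln n$ by at least $(1-X_t)/(4K)$. Since $\ln n\le P$,
\begin{equation}\label{eq:T}
     \E T\le4KP+Y .
\end{equation}
Put $\xi=\eta/(16P^2)$ and $K=\lceil128P^4/\eta^2\rceil$. Substitute
(\ref{eq:T}) into (\ref{eq:Y}) and use $P\xi\le1/2$ to obtain
$$
     Y\le8KP^2\xi+4P^2/\xi\le\eta K .
$$
No round has more than $(v+f)/K$ calls, so the expected number of wasted calls
is at most $\eta(v+f)$. There are at most $v+f$ other calls. By (\ref{eq:T}) the
expected number of rounds, including the first $K$, is at most $K(4P+2)$.
\end{proof}

\section{A lower bound for every algorithm}\label{sec:lower}

One might hope for a number of rounds which is polylogarithmic in $v+f$ and
independent of $L$. This fails in the plane, even with arbitrary queries and an
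oracle which is both strong and $1$-deep.

\begin{theorem}\label{thm:lower}
For every $k\ge2$ there is a family of polygons of size $O(k)$, each with $k+3$
vertices and a strong, $1$-deep plane oracle, with the following property.
Suppose a randomized algorithm always identifies the polygon correctly, and
makes at most $N\ge1$ calls in expectation on each member. Then on some member
it takes at least $(k-1)/(3+\log_2N)$ rounds in expectation.
\end{theorem}

\begin{proof}
Choose $\omega\in\{0,1\}^k$ uniformly. Let $J_0=[0,1)$, and let $J_j$ be the
left or right half of $J_{j-1}$ according to the $j$-th bit. The vertices of the
polygon are the points $(s,s^2)$, where $s$ is $0$, $1$, or the midpoint of one
of $J_0,\dots,J_k$. Different strings give different polygons. The triangle with
$s=0,\frac12,1$ serves as $\S_0$, and the origin is moved to its centroid.
Unless the answer is ``inside,'' the oracle returns the maximizing vertex with
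the least $s$.

A query maximizes a polynomial in $s$ of degree at most two. Either the
maximizer is $0$ or $1$ regardless of $\omega$, or it is the value of $s$ nearest
to some $s^*\in[0,1)$ determined by the query. If the binary expansion of $s^*$
first differs from $\omega$ at position $j$, then $s^*$ lies in
$J_{j-1}\setminus J_j$. The endpoints of this interval give vertices and its
interior gives none. So the answer is determined by the first $j$ bits.

After each round reveal $\omega$ up to and including the last of these first
differences, or all of $\omega$ if some query agrees with it in $k$ bits. The run
so far is determined by the revealed prefix and the algorithm's coins, and the
other bits remain uniform. The algorithm cannot stop before all $k$ bits are
revealed.

A round with $l$ calls reveals more than $i$ new bits with probability at most
$l2^{-i}$. Its expected gain is thus at most
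$$
    3+\log_2l\le3+\log_2N+l/N .
$$
Summing over the $T$ rounds gives $k\le(3+\log_2N)\,\E T+1$.
\end{proof}

\section{Realizing the oracles for MOLP}\label{sec:molp}

Consider a MOLP with rational data of encoding length $\ell$. The vertices and
facets of $\Q^+$ have encoding length polynomial in $\ell$. Minimizing each
objective separately and translating, we may assume $\Q^+\subseteq\R^p_\ge$. One
lexicographic minimization gives a vertex $y^0$. These $p+1$ scalar problems
can be solved in a single round.

Let $M$ be an integer of polynomial length which exceeds $\one y$ for every
vertex $y$ of $\Q^+$. Following the projective approach of \cite{bo,csirmaz},
put
$$
      \pi(y)=y/(M+\one y),
$$
and let $\B$ be the closure of $\pi(\Q^+)$. Its vertices and facets are the
images of those of $\Q^+$, together with the ideal vertices $e_1,\dots,e_p$ and
the ideal facet which they span. We count the ideal ones in $v$ and $f$. The
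initial simplex is the closure of $\pi(y^0+\R^p_\ge)$ in the inner case, and of
$\pi(\R^p_\ge)$ in the outer case. Move the origin to $\pi(o)$, where $o=2M\one$.
The Assumption now holds, and the polytopes have size $L=\ell^{O(1)}$.

Two strong oracles are constructed in \cite{csirmaz}, each from one linear
program with lexicographically ordered goals. Strongness is preserved by $\pi$.
We check that both oracles become $\frac12$-deep.

An affine function of $\pi(y)$ has the form $(\beta-wy)/(M+\one y)$. In the
inner case both algorithms ask only halfspaces which contain the initial
simplex, so $w\ge0$. The plane oracle minimizes $wy$, and then $y_1,\dots,y_p$ in
turn. This gives a vertex of $\Q^+$ which maximizes the numerator. A positive
maximum of the fraction is attained at a non-ideal vertex, and at all such
vertices the denominator is between $M$ and $2M$. So the oracle is
$\frac12$-deep.

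In the outer case only points of the initial simplex are asked, and the ideal
ones belong to $\B$. For $y\notin\Q^+$ the point oracle with direction $\one$
returns a facet $wy\ge\beta$ which maximizes $\beta-wy$ under the normalization
$w\one=1$. Depth is measured by $(\beta-wy)/(wo-\beta)$, up to a factor which does
not depend on the facet. As $0\le\beta\le M$, the denominator is again between
$M$ and $2M$.

Theorems \ref{thm:exact} and \ref{thm:main} now give the following.

\begin{theorem}\label{thm:molp}
Consider a feasible MOLP with rational data of length $\ell$, whose objectives
are bounded from below. The number of objectives is arbitrary.

{\rm a)} Both versions of Algorithm \ref{alg:full} solve it deterministically in
$\ell^{O(1)}$ rounds of lexicographic linear programs.

{\rm b)} For $0<\eta\le1$, both versions of Algorithm \ref{alg:sample} solve it
with an expected number of at most $(1+\eta)(v+f)+p+1$ such programs, in an
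expected number of $\ell^{O(1)}/\eta^2$ rounds.
\qed
\end{theorem}

\section{Remarks}\label{sec:remarks}

\subsection{Discrete problems}

The inner versions use only lexicographic weighted sum minimization and a bound
on the encoding length. They therefore also compute
$\conv(\Q)+\R^p_\ge$ for a finite rational set $\Q$ given by such a solver, as in
multiobjective shortest path or matching problems.

\subsection{Work between the rounds}

Our theorems count calls and rounds. They do not prevent the intermediate
polytopes from being much larger than $\B$ when $p$ is large, a difficulty
shared with the sequential algorithms \cite{bremner}. For fixed $p$, a simplex
$\S_0$ and a strong oracle, the work between two rounds is polynomial in $v+f$
and $L$.

The centers in Algorithm \ref{alg:sample} need not be exact centroids. Each cap
has volume at least $e^{-m}\vol\B$ and lies in $[-2^L,2^L]^p$. As $1/3<1/e$, its
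centroid can be rounded to $(pL)^{O(1)}$ binary digits and remains a center.
Thus all queries can be kept of polynomial length.

\subsection{The role of depth}

Theorem \ref{thm:exact} fails for strong oracles which are not deep. Take the
polygon with vertices $(s,s^2)$, $s=0,\dots,k$, start from $s=0,1,k$, and let the
oracle return the violating vertex with the least $s$. Algorithm \ref{alg:full}
finds one vertex per round, although the size is $O(\log k)$.

Theorem \ref{thm:approx} says nothing about the first-in-first-out order offered
in \cite{csirmaz}. There a facet can be removed by a shallow point before its
turn comes, while Proposition \ref{prop:step} needs a deep point for every facet.

\subsection{Open questions}

We do not know whether $O(v+f)$ calls and $O(pL)$ rounds can be achieved
together, or whether Theorem \ref{thm:main} has a deterministic version. The
factor $p$ is necessary for Algorithm \ref{alg:full}, but Theorem \ref{thm:lower}
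leaves open how the number of rounds must grow with $p$ when arbitrary queries
are allowed.

\end{document}
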